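# An elementary proof of the universality of embedding quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding quantum kernels are overlaps of data-dependent quantum states. Gil-Fuster, Eisert, and Dunjko stated that, up to a shift and a rescaling, they approximate every kernel function. Their argument rests on Mercer's theorem and on a normalization of the feature vectors. Here we give a proof that needs neither: we round the input to one of finitely many points and realize the resulting Gram matrix with anticommuting Pauli operators. We also show that the original statement is false without hypotheses on the size and regularity of the kernel. We prove it under the optimal size bound and under a regularity condition that is necessary and sufficient. This includes every case that the original argument establishes.

## I. Introduction

A quantum computer can compare two data points by encoding each in a state and estimating the overlap [1, 2]. The functions obtained this way are called *embedding quantum kernels* (EQKs). The basic result on their expressivity is Theorem 1 of Gil-Fuster, Eisert, and Dunjko [3]. It asserts that, for each kernel $k$ on a compact set and each $\varepsilon>0$, some embedding $\rho$ into $n$-qubit states satisfies

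$$\big|k(x,x')-2^n\operatorname{tr}\{\rho(x)\rho(x')\}+1\big|<\varepsilon \tag{1}$$

for almost all pairs of inputs.

The proof in Ref. [3] diagonalizes the integral operator of $k$ and truncates the expansion. Yet Eq. (1) asks for no spectral information, which suggests a question: *Does universality follow directly from the definition of a kernel?*

It does, once the statement is corrected. As printed, it fails already for $k(x,x')=2xx'$ on $[-1,1]$, so no proof can cover its literal wording. We make three contributions.

1. We prove Eq. (1), at all pairs of inputs, for every continuous kernel with $k(x,x)\le1$. Every other continuous kernel is covered after one rescaling that does not depend on $\varepsilon$. The proof uses uniform continuity, a matrix square root, and one anticommutation relation.
2. We show that the bound $1$ cannot be raised and that some regularity is indispensable.
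3. We determine exactly what regularity is needed for the almost-everywhere statement, using the same construction.

Section II fixes definitions and Section III discusses earlier work. The new proof is contained entirely in Section IV. Section V gives the counterexamples, and Section VI treats discontinuous kernels. Sections VII and VIII offer open questions and a summary.

## II. Preliminaries

### A. Notation

Throughout, $\mathcal X\subseteq\mathbb R^d$ is nonempty and compact. We write $X,Z$ for the Pauli matrices, $\mathbb I$ for an identity matrix, and $\|\cdot\|_F$ for the Frobenius norm. An $n$-qubit state is a positive semi-definite (PSD) complex $2^n\times2^n$ matrix of unit trace. "Almost all pairs" refers to $\mu\otimes\mu$, for a Borel probability measure $\mu$ on $\mathcal X$.

### B. Kernels and quantum embeddings

**Definition 1** (Kernel). A symmetric function $k:\mathcal X\times\mathcal X\to\mathbb R$ is a *kernel* if all its Gram matrices $[k(x_i,x_j)]_{i,j=1}^m$ are PSD.

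**Definition 2** (Rescaled EQK). A *data embedding* is a map $\rho$ from $\mathcal X$ to the states on $n$ qubits. For $c>0$ we put

$$\kappa_{\rho,c}(x,x'):=c\,\big(2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1\big).$$

In this notation, Eq. (1) reads $|k-\kappa_{\rho,1}|<\varepsilon$.

## III. Related work

The only earlier proof we know is that of Ref. [3], which is also presented in the tutorial [4, Theorem 3.13]. It first obtains approximate features $\Phi(x)\in\mathbb R^m$ from Mercer's theorem [5], whose usual proof combines the spectral theorem for compact operators with Dini's theorem. It then assumes $\|\Phi(x)\|_1=1$ and uses the entries of $\Phi(x)$ as signed weights in a mixture of states. Section V shows that this assumption loses generality. From Ref. [3] we retain the problem and the idea of storing features as Pauli coefficients. For Mercer's theorem beyond its classical setting, see Ref. [6].

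The encoding we use is not new. Representing vectors by anticommuting observables goes back to Tsirelson [7], and our operators are those of Jordan and Wigner [8]. The closest precedent is due to Frenkel and Weiner [9, Theorem 2.1], who embed a circular cone isometrically into the PSD matrices. Prakash, Sikora, Varvitsiotis, and Wei [10, Section 4.1] simplify their proof. Lemma 2 below is a version of that construction, and we prove it in full. Kerenidis and Prakash [11] use such operators to load data in quantum machine learning.

Rounding inputs is also a standard device. It appears, for instance, in the universality argument for explicit quantum models in Ref. [12, Appendix C]. Our observation is that these two tools together replace both the spectral theory and the normalization in Ref. [3].

## IV. Universality from finitely many points

We state the theorem, describe the construction, and then give the proof.

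**Theorem 1** (Universality for continuous kernels). *Let $k$ be a continuous kernel on $\mathcal X$, and let $c>0$ satisfy $k(x,x)\le c$ for all $x$. For every $\varepsilon>0$ there are $n\in\mathbb N$ and an $n$-qubit data embedding $\rho$ such that*

$$\Big|k(x,x')-c\,\big(2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1\big)\Big|<\varepsilon\qquad\text{for all }x,x'\in\mathcal X .$$

A suitable $c$ always exists by compactness. For normalized kernels, such as the Gaussian kernel, we take $c=1$ and obtain precisely Eq. (1).

> **Algorithm 1** (Gram matrix to quantum states)
>
> **Input:** A real symmetric PSD $n\times n$ matrix $K$ with all $K_{ii}\le c$.
>
> 1. Let $S$ be the real symmetric PSD square root of $K/c$.
> 2. Let $\Gamma_a=Z^{\otimes(a-1)}\otimes X\otimes\mathbb I^{\otimes(n-a)}$ for $a=1,\dots,n$.
> 3. Let $A_i=\sum_aS_{ia}\Gamma_a$ for $i=1,\dots,n$.
>
> **Output:** The matrices $\rho_i=(\mathbb I+A_i)/2^n$.

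**Lemma 2** (Correctness of Algorithm 1). *The $\rho_i$ are $n$-qubit states, and $c\,(2^n\operatorname{tr}\{\rho_i\rho_j\}-1)=K_{ij}$ for all $i,j$.*

*Proof.* Each $\Gamma_a$ is Hermitian, is traceless, and squares to $\mathbb I$. For $a<b$, the tensor factors of $\Gamma_a$ and $\Gamma_b$ anticommute at position $a$ and commute elsewhere, so $\Gamma_a\Gamma_b=-\Gamma_b\Gamma_a$. Hence

$$A_iA_j+A_jA_i=2\sum_aS_{ia}S_{ja}\,\mathbb I=\frac{2K_{ij}}c\,\mathbb I. \tag{2}$$

For $i=j$ this gives $A_i^2\le\mathbb I$. Thus $A_i$ is a traceless Hermitian matrix with eigenvalues in $[-1,1]$, and $\rho_i$ is a state. Taking the trace of Eq. (2) gives

$$2^n\operatorname{tr}\{\rho_i\rho_j\}=1+2^{-n}\operatorname{tr}\{A_iA_j\}=1+K_{ij}/c.\qquad\square$$

*Proof of Theorem 1.* By uniform continuity, there is $\delta>0$ such that $k$ changes by less than $\varepsilon$ when each argument moves by less than $\delta$. Cover $\mathcal X$ by open $\delta$-balls with centers $x_1,\dots,x_n\in\mathcal X$, and let $i(x)$ be the index of the first ball containing $x$. Apply Algorithm 1 to $K=[k(x_i,x_j)]$ and set $\rho(x)=\rho_{i(x)}$. By Lemma 2,

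$$\kappa_{\rho,c}(x,x')=k(x_{i(x)},x_{i(x')}),$$

which differs from $k(x,x')$ by less than $\varepsilon$. $\square$

**Remark** (Continuous embeddings). One can make $\rho$ continuous by setting $\rho(x)=\sum_ip_i(x)\rho_i$, where $(p_i)$ is a partition of unity subordinate to the balls. Then $\kappa_{\rho,c}(x,x')$ is a convex combination of entries $K_{ij}$ that each differ from $k(x,x')$ by less than $\varepsilon$.

**Remark** (Number of qubits). Like the theorem of Ref. [3], Theorem 1 is an existence statement with no bound on $n$. Our construction spends one qubit per ball, whereas that of Ref. [3], where it applies, uses logarithmically many qubits in the number of features. We make no claim of efficiency.

## V. The limits of universality

Theorem 1 has two hypotheses that the statement in Ref. [3] lacks. Neither can simply be deleted, even if one asks only for almost all pairs.

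**Proposition 3** (Two obstructions). *Let $\mu$ be the uniform measure on the interval in question.*

*(a) Let $b>c>0$ and $k(x,x')=bxx'$ on $[-1,1]$. No embedding satisfies $|k-\kappa_{\rho,c}|<(b-c)/2$ almost everywhere.*

*(b) Let $I_j=(2^{-j},2^{-j+1}]$ and $k(x,x')=\sum_{j\ge1}\mathbf 1_{I_j}(x)\mathbf 1_{I_j}(x')$ on $[0,1]$. This kernel has values in $\{0,1\}$, yet no $\rho$ and $c$ satisfy $|k-\kappa_{\rho,c}|<1/3$ almost everywhere.*

*Proof.* (a) Overlaps of states are nonnegative, so $\kappa_{\rho,c}\ge-c$. But $k<-c-(b-c)/2$ on a neighborhood of $(1,-1)$, which has positive measure.

(b) Suppose such $\rho$ and $c$ exist. Draw $x_j,y_j\in I_j$ uniformly and independently for all $j$. Almost surely, the approximation holds at all of the countably many pairs $(x_i,y_j)$. Fix such a draw. For $i\ne j$, the Cauchy–Schwarz inequality and $\|\rho(y_j)\|_F\le1$ give

$$\tfrac13<\kappa_{\rho,c}(x_j,y_j)-\kappa_{\rho,c}(x_i,y_j)\le c\,2^n\,\|\rho(x_j)-\rho(x_i)\|_F .$$

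So $(\rho(x_j))_j$ has no convergent subsequence, although the set of $n$-qubit states is compact. $\square$

The sum in (b) is the eigenfunction expansion of that kernel, and each truncation has error $1$ on a set of positive measure. The almost-everywhere uniform convergence quoted in Ref. [3, Theorem A.1] therefore also fails for general bounded kernels.

**Remark** (The 1-norm assumption). If $\|v\|_1=1$ and $\|v\|_2^2>1-\varepsilon$, then $\|v\|_\infty>1-\varepsilon$. Such a $v$ lies within $2\varepsilon$ of a signed basis vector in the 1-norm, so the inner product of two such vectors lies within $4\varepsilon$ of $\{0,\pm1\}$. Consequently, features of unit 1-norm can approximate a kernel with unit diagonal uniformly to every precision only if its values lie in $\{0,\pm1\}$. This excludes the Gaussian kernel on an interval, which Theorem 1 covers.

## VI. Universality for discontinuous kernels

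The statement in Ref. [3] allows discontinuous kernels and ignores null sets. To work in that setting, we replace the values of $k$ at finitely many points by its averages over finitely many cells. We assume only that $|k|\le c$ almost everywhere, which follows from $k(x,x)\le c$ by positivity of the $2\times2$ Gram matrices.

**Theorem 4** (Exact regularity condition). *Let $k$ be a measurable kernel with $|k|\le c$ almost everywhere, where $c>0$. The following are equivalent.*

*(i) For every $\varepsilon>0$, some measurable data embedding satisfies $|k-\kappa_{\rho,c}|<\varepsilon$ almost everywhere.*

*(ii) For every $\varepsilon>0$, there are $m$ and a bounded measurable $\Phi:\mathcal X\to\mathbb R^m$ with $|k(x,x')-\langle\Phi(x),\Phi(x')\rangle|<\varepsilon$ almost everywhere.*

*(iii) For every $\varepsilon>0$, there are a finite measurable partition $(C_i)$ of $\mathcal X$ and real numbers $b_{ij}$ with $|k-b_{ij}|<\varepsilon$ almost everywhere on each $C_i\times C_j$.*

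*Whether or not these conditions hold, for all $\varepsilon,\eta>0$ some measurable data embedding satisfies $|k-\kappa_{\rho,c}|<\varepsilon$ outside a set of pairs of measure less than $\eta$.*

Whenever the argument of Ref. [3] applies, its features of unit 1-norm give both (ii) and $|k|\le1$ almost everywhere. Theorem 4 then yields Eq. (1), so no case is lost.

**Lemma 5** (Averages of a kernel). *Let $k$ be as in Theorem 4, and let $C_1,\dots,C_n$ partition $\mathcal X$ into measurable cells of positive measure. Let $K_{ij}$ be the mean of $k$ on $C_i\times C_j$. Then $K$ is symmetric and PSD, with $K_{ii}\le c$.*

*Proof.* See Appendix A. $\square$

*Proof of Theorem 4.* Given a finite measurable partition, merge its null cells into a cell of positive measure. This affects only a null set of pairs. Let $\bar k$ equal the mean $K_{ij}$ on $C_i\times C_j$. By Lemmas 5 and 2, the embedding $\rho(x)=\rho_i$ for $x\in C_i$ satisfies $\kappa_{\rho,c}=\bar k$.

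(iii)⇒(i). Take a partition for precision $\varepsilon/2$. Then $|K_{ij}-b_{ij}|\le\varepsilon/2$, so $|k-\bar k|<\varepsilon$ almost everywhere.

(i)⇒(ii). Put $\Phi(x)=\sqrt{c\,2^n}\,(\rho(x)-2^{-n}\mathbb I)$, viewed in the real Euclidean space of Hermitian matrices. This map is bounded, and $\langle\Phi(x),\Phi(x')\rangle=\kappa_{\rho,c}(x,x')$.

(ii)⇒(iii). Take $\Phi$ for precision $\varepsilon/2$, and $R>0$ with $\|\Phi(x)\|_2\le R$ for all $x$. Split the ball of radius $R$ into finitely many Borel pieces of diameter at most $\varepsilon/(4R)$. Choose a point $v_i$ in each piece, and let $C_i$ be the preimage of that piece under $\Phi$. On $C_i\times C_j$, the product $\langle\Phi(x),\Phi(x')\rangle$ is within $\varepsilon/2$ of $b_{ij}=\langle v_i,v_j\rangle$, which gives (iii).

For the last claim, recall that linear combinations of indicators of measurable rectangles are dense in $L^2(\mu\otimes\mu)$. Choose such a combination $h$ with $\|k-h\|_{L^2}^2<\varepsilon^2\eta$, and take the partition generated by the sides of its rectangles. The mean is the best constant approximation on each block, so $\|k-\bar k\|_{L^2}^2<\varepsilon^2\eta$ as well. By Chebyshev's inequality, $|k-\bar k|\ge\varepsilon$ on a set of measure less than $\eta$. $\square$

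## VII. Outlook

Proposition 3 shows that $1$ is the largest bound on the diagonal that guarantees Eq. (1). Individual kernels may exceed it and still satisfy Eq. (1), as $\kappa_{\rho,1}$ does for pure states on two or more qubits. Describing these kernels is closely tied to the problem of describing Gram matrices of PSD matrices [9, 10].

Ref. [3] also studies efficient embeddings for shift-invariant and composition kernels, and asks whether every efficiently computable quantum kernel has one. Those results do not rely on its Theorem 1, and our argument leaves that question open.

## VIII. Conclusion

The universality of EQKs follows from two elementary facts. A continuous kernel on a compact set is uniformly close to a lookup in one of its own Gram matrices. Every PSD matrix with diagonal at most $1$ is exactly a matrix of shifted and rescaled overlaps of states. With averages in place of point values, the same construction reaches every measurable kernel that bounded finite-dimensional features can approximate.

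## References

[1] V. Havlíček *et al.*, Supervised learning with quantum-enhanced feature spaces, Nature **567**, 209 (2019).

[2] M. Schuld and N. Killoran, Quantum machine learning in feature Hilbert spaces, Phys. Rev. Lett. **122**, 040504 (2019).

[3] E. Gil-Fuster, J. Eisert, and V. Dunjko, On the expressivity of embedding quantum kernels, arXiv:2309.14419 (2023).

[4] Y. Du *et al.*, Quantum machine learning: A hands-on tutorial for machine learning practitioners and researchers, arXiv:2502.01146 (2025).

[5] J. Mercer, Functions of positive and negative type, and their connection with the theory of integral equations, Phil. Trans. R. Soc. A **209**, 415 (1909).

[6] I. Steinwart and C. Scovel, Mercer's theorem on general domains: On the interaction between measures, kernels, and RKHSs, Constr. Approx. **35**, 363 (2012).

[7] B. S. Tsirelson, Quantum analogues of the Bell inequalities. The case of two spatially separated domains, J. Sov. Math. **36**, 557 (1987).

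[8] P. Jordan and E. Wigner, Über das Paulische Äquivalenzverbot, Z. Phys. **47**, 631 (1928).

[9] P. E. Frenkel and M. Weiner, On vector configurations that can be realized in the cone of positive matrices, arXiv:1004.0686 (2010).

[10] A. Prakash, J. Sikora, A. Varvitsiotis, and Z. Wei, Completely positive semidefinite rank, arXiv:1604.07199 (2016).

[11] I. Kerenidis and A. Prakash, Quantum machine learning with subspace states, arXiv:2202.00054 (2022).

[12] S. Jerbi *et al.*, Quantum machine learning beyond kernel methods, arXiv:2110.13162 (2021).

## Appendix A: Proof of Lemma 5

Symmetry and $K_{ii}\le c$ are immediate. For positivity we use a standard sampling argument. Given $a\in\mathbb R^n$, put $f=\sum_ia_i\mathbf 1_{C_i}/\mu(C_i)$, so that

$$\sum_{i,j}a_ia_jK_{ij}=\iint f(x)f(x')k(x,x')\,d\mu(x)\,d\mu(x').$$

For $t>0$, let $f_t(x)=f(x)$ if $k(x,x)\le t$, and $f_t(x)=0$ otherwise. The function $g_t(x,x')=f_t(x)f_t(x')k(x,x')$ is integrable, and $0\le g_t(x,x)\le t\|f\|_\infty^2$.

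Draw $y_1,\dots,y_N$ independently from $\mu$. Since $k$ is a kernel,

$$0\le\mathbb E\sum_{r,s=1}^Ng_t(y_r,y_s)\le Nt\|f\|_\infty^2+N(N-1)\iint g_t\,d\mu\,d\mu .$$

Dividing by $N^2$ and letting $N\to\infty$ gives $\iint g_t\,d\mu\,d\mu\ge0$. Finally, $|g_t|\le c\|f\|_\infty^2$ almost everywhere, so dominated convergence as $t\to\infty$ yields $\sum_{i,j}a_ia_jK_{ij}\ge0$. $\square$
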